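\documentclass[reqno,11pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage[colorlinks=true,allcolors=red]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\htop}{h_{\mathrm{top}}}
\newcommand{\VR}{\mathrm{VR}}

\title[An entropy formula for time series]{Topological Detection of Chaos via Persistent Homology: An Entropy Formula for Time Series}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We prove that the one-dimensional persistent homology of delay reconstructions determines the topological entropy of the underlying dynamics. Consider a trajectory of a $C^\infty$ flow on a closed $n$-manifold, observed through a smooth function whose delay map is injective on the orbit closure. Reconstruct it in dimension $m$, with delay $\tau$ and sampling step $\tau/m$. For $p>2n$, the sum of the $p$-th powers of the lengths of the Vietoris--Rips bars born below a fixed scale, maximized over observation intervals, has exponential growth rate in $m\tau$ equal to the topological entropy of the orbit closure. No hyperbolicity, mixing or restriction on $n$ is needed. If the entropy is positive and unions of intervals are allowed, this rate is approached by bars whose length is comparable to the diameter of the point cloud. For a trajectory drawn from an ergodic measure, we define the time at which the integrated Betti curve saturates, and show that its growth rate lies between the metric and the topological entropy. Under a large-deviation hypothesis it is the metric entropy. For SRB measures of hyperbolic attractors, this gives a formula for the sum of the positive Lyapunov exponents in terms of persistence.
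\end{abstract}

\maketitle

\section{Introduction}

Entropy and Lyapunov exponents are the basic quantitative measures of chaos. Entropy is the exponential rate at which trajectories become distinguishable, and for Sinai--Ruelle--Bowen (SRB) measures it is the sum of the positive Lyapunov exponents \cite{LY}. It vanishes on equilibria, on limit cycles and on quasiperiodic tori. It therefore separates the regimes created by a Hopf bifurcation from the chaotic regimes that may follow.

When only a scalar signal is available, delay coordinates reconstruct the state space \cite{SYC,Takens}, and persistent homology describes the shape of the reconstruction across scales. For periodic signals this procedure has a mathematical theory \cite{PH}. For chaotic signals it typically produces many loops, and the question is what dynamical quantity these loops measure.

Experiments point to the Lyapunov exponents. G\"uzel, Munch and Khasawneh \cite{GMK} studied ten systems and found strong correlations between the $L^1$ norm of the Betti curve and the largest exponent. Barrios, Ech\'avez and \'Alvarez \cite{BEA}, whose paper is our starting point, observed a similar correlation for the maximum one-dimensional persistence of delay reconstructions. They proved an exact relation with the transverse Floquet exponent of the Hopf normal form, and stressed that they claim no such relation in general. Krishnamoorthy and Thompson \cite{KT} introduced an exponent based on zero-dimensional persistence. They showed that it is nonnegative for chaotic systems, and positive under further conditions. To our knowledge, no general identity has been proved between the one-dimensional persistence of a time series and an invariant of chaos.

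Several neighboring theories suggest the form of such an identity. Entropy can be recovered from covering numbers \cite{Katok}, from return times \cite{OW}, and, in a R\'enyi version, from the dependence of correlation sums on the embedding dimension \cite{GP}. For a symbolic sequence, the number of independent cycles in the Rauzy graph \cite{Rauzy} is governed by the increments of the word complexity. In symplectic dynamics, \c{C}ineli, Ginzburg and G\"urel \cite{CGG} defined barcode entropy as the growth rate of the number of not-too-short bars in Floer homology. They bounded it above by topological entropy and below by the entropy of hyperbolic sets, which gives equality for Hamiltonian diffeomorphisms of surfaces. Equality also holds for three-dimensional Reeb flows \cite{CGGM}. We borrow from that work the idea of counting bars, the use of subexponential length thresholds \cite{CGGseq}, and the use of Yomdin's theory for the upper bound. Floer barcodes, however, require a symplectic structure and are not computed from an observed signal.

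In this paper we prove an entropy formula for the Euclidean Vietoris--Rips barcode of a scalar time series. We assume that the flow is $C^\infty$, that the trajectory is bounded, and that some delay map is injective on its closure. We let the embedding dimension $m$ grow, with fixed delay $\tau$ and sampling step $\tau/m$. Theorem~\ref{thm:top} states that
\[
\htop=\lim_{m\to\infty}\frac1{m\tau}\log\Big(1+\sup_I\sum_{b\le R}(d-b)^p\Big).
\]
Here the sum runs over the one-dimensional bars $[b,d)$ of the reconstruction on a time interval $I$, the scale $R>0$ is arbitrary, and $p$ is any number larger than twice the dimension of the state space. Theorem~\ref{thm:metric} treats a single typical record and the integrated Betti curve over a fixed range of scales. The record length at which this quantity saturates has a growth rate between the metric and the topological entropy. Under a large-deviation hypothesis, which holds on hyperbolic attractors, the rate is the metric entropy.

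The main difficulty is the lower bound. Entropy provides many separated points, but separated points need not enclose anything, and a loop closed by a recurrence may be filled by other parts of the trajectory. In this generality there are neither horseshoes nor independence to rely on. We divide the record into epochs slightly shorter than the typical return time. Two neighboring stretches of the signal almost never recur in the same epoch, since otherwise the future would predict them too well. As the record grows, there is thus a moment when one stretch has been revisited and the other is still isolated. The first closes a loop, and the second prevents it from being filled.

\section{Mathematical Background}\label{sec:background}

This section sets the notation and states the published results that we use.

\subsection{Entropy and Lyapunov exponents}

Let $M$ be a closed connected Riemannian manifold of dimension $n$, with distance $\rho$, and let $\varphi^t$ be a $C^\infty$ flow on $M$. This covers bounded trajectories of smooth differential equations in $\mathbb R^n$: cut off the vector field far from the trajectory and view it on a torus. Fix $\tau>0$, put $f=\varphi^\tau$, and define
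\[
\rho_m(y,z)=\max_{0\le j<m}\rho(f^jy,f^jz),\qquad
\bar\rho_m(y,z)=\frac1m\sum_{j=0}^{m-1}\rho(f^jy,f^jz).
\]
Balls are closed. Let $K\subset M$ be compact, with $\varphi^t(K)\subset K$ for $t\ge0$. If $S_m(K,\kappa)$ is the least number of $\rho_m$-balls of radius $\kappa$ that cover $K$, the \emph{topological entropy} of $K$ is
\[
\htop(K)=\lim_{\kappa\to0}\limsup_{m\to\infty}\frac1{m\tau}\log S_m(K,\kappa).
\]
The \emph{metric entropy} of a flow-invariant probability measure $\mu$ is $h_\mu=h_\mu(f)/\tau$. Both entropies are finite and independent of $\tau$. We use the Birkhoff, maximal ergodic and Shannon--McMillan--Breiman theorems and the variational principle in their standard forms \cite{Walters}. For ergodic $\mu$ with Lyapunov exponents $\lambda_1\ge\dots\ge\lambda_n$, Ruelle's inequality \cite{Ruelle} gives $h_\mu\le\sum_i\max(\lambda_i,0)$. Equality holds for SRB measures \cite{LY}.

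Smoothness enters through the reparametrization theorem of Yomdin and Gromov \cite{Gromov,Yomdin}, in the form for dynamical balls used by Buzzi \cite{Buzzi}.

\medskip
\noindent\textbf{(Y)} \emph{For every $\eta>0$ there are $\kappa_0>0$ and $C$ with the following property. For all $m\ge1$, each $\rho_m$-ball of radius $\kappa_0$ is covered by the images of at most $Ce^{\eta m}$ maps $\psi:[0,1]^n\to M$ such that $f^j\circ\psi$ is $1$-Lipschitz for $0\le j<m$.}

\subsection{Phase space reconstruction}

Let $g:M\to\mathbb R$ be a smooth observable. The delay map and the associated pseudometric are
\[
\Phi_m(y)=\big(g(y),g(fy),\dots,g(f^{m-1}y)\big),\qquad
\Delta_m(y,z)=\|\Phi_m(y)-\Phi_m(z)\|,
\]
where the norm is Euclidean. If $x(t)=g(\varphi^ty)$ is the observed signal, then $\Phi_m(\varphi^ty)=(x(t),x(t+\tau),\dots,x(t+(m-1)\tau))$.

\subsection{Persistent homology}

For a finite set $Y\subset\mathbb R^m$, the simplices of $\VR(Y,\varepsilon)$ are the subsets of diameter at most $\varepsilon$. Homology has coefficients in $\mathbb F_2$. We write $\beta_1(\varepsilon;Y)$ for the first Betti number and $D^{(1)}(Y)$ for the persistence diagram in degree one. Its points $(b,d)$ are called \emph{bars}. For $\varepsilon\le\varepsilon'$, the rank of
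\[
H_1(\VR(Y,\varepsilon))\to H_1(\VR(Y,\varepsilon'))
\]
is the number of bars with $b\le\varepsilon$ and $d>\varepsilon'$. Repeating a point does not change the diagram, so we may index vertices by times. The stability theorem \cite{Chazal} bounds the bottleneck distance by the Hausdorff distance:
\begin{equation}\label{eq:stability}
d_B\big(D^{(1)}(Y),D^{(1)}(Z)\big)\le 2\,d_H(Y,Z).
\end{equation}

\section{Topological Criterion for Chaos}\label{sec:criterion}

A Hopf bifurcation shows itself in the length of one bar. We will see that chaos shows itself in the number of bars, and in the way this number depends on the embedding dimension.

\subsection{Setup}

For $y\in K$ and a bounded set $S\subset[0,\infty)$, the reconstructed point cloud is
\[
X_m(y,S)=\big\{\Phi_m(\varphi^ty):\ t\in S\cap\tfrac{\tau}{m}\mathbb Z\big\}\subset\mathbb R^m .
\]
It depends only on the signal sampled with step $\tau/m$. This step ensures that the distance between consecutive points tends to zero. The diameter of the cloud is at most $2\sqrt m\max|g|$.

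\subsection{Topological functionals}

\begin{definition}[Total persistence and integrated Betti curve]
Fix scales $0<r<R$ and an exponent $p>2n$. For a finite point cloud $Y$, put
\[
\mathcal P(Y)=\sum_{(b,d)\in D^{(1)}(Y),\ b\le R}(d-b)^p,
\qquad
\mathcal B(Y)=\int_r^R\beta_1(\varepsilon;Y)\,d\varepsilon .
\]
\end{definition}

The functional $\mathcal B$ is the norm $\|\beta_1\|_{L^1}$ of \cite{BEA,GMK}, restricted to a range of scales.

\subsection{Topological detection criterion}

We make two assumptions.

\medskip
\noindent\textbf{(H1) (Smooth dynamics).} The flow and the observable are $C^\infty$, and $K$ is a compact forward-invariant set.

\medskip
\noindent\textbf{(H2) (Faithful observation).} For some $m_0$, the map $\Phi_{m_0}$ is injective on $K$.

\medskip
Hypothesis (H2) is the injectivity part of the conclusion of Takens' theorem \cite{SYC,Takens}.

\begin{theorem}[Entropy formula]\label{thm:top}
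Let $K$ be the closure of the forward orbit of a point $y_*$, and assume \textnormal{(H1)} and \textnormal{(H2)}.
\begin{enumerate}
\item[(i)] With the supremum taken over bounded intervals $I\subset[0,\infty)$,
\begin{equation}\label{eq:formula}
\lim_{m\to\infty}\frac1{m\tau}\log\Big(1+\sup_I\mathcal P\big(X_m(y_*,I)\big)\Big)=\htop(K).
\end{equation}
The same holds with the supremum over all bounded subsets of $[0,\infty)$.
\item[(ii)] Suppose that $\htop(K)>0$. For every $\delta>0$ there is $\theta>0$ such that, for all large $m$, some finite union $S$ of intervals gives a cloud $X_m(y_*,S)$ with at least $e^{(\htop(K)-\delta)m\tau}$ bars satisfying $b\le R$ and $d>\theta\sqrt m$.
\end{enumerate}
\end{theorem}

The proof occupies the next four subsections, in which (H1) and (H2) are in force. In all proofs we rescale time so that $\tau=1$, and a \emph{time} is an element of $\frac1m\mathbb Z$. The letter $C$ denotes constants independent of $m$, of the cloud, and of the resolution $s$ used below. Fix a common Lipschitz constant $\Lambda\ge1$ for $g$, for the maps $\varphi^u$ with $|u|\le1$, and for the functions $t\mapsto g(\varphi^ty)$. Then $\Delta_m\le\Lambda\sqrt m\,\rho_m$. The maps $\varphi^u$ with $|u|\le1$ are $\Lambda$-Lipschitz for $\rho_m$ and $\bar\rho_m$. Consecutive points of a cloud are within $\Lambda/\sqrt m$ of each other.

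\subsection{Upper bounds for the number of bars}

\begin{lemma}\label{lem:takens}
For every $\kappa>0$ there is $\theta>0$ such that, for all large $m$ and all $y,z\in K$, the inequality $\Delta_m(y,z)\le\theta\sqrt m$ implies $\bar\rho_m(y,z)\le\kappa$.
\end{lemma}

\begin{proof}
By (H2) and compactness, there is $C$ with $\rho\le\kappa/2+C\Delta_{m_0}^2$ on $K\times K$. Apply this to $(f^jy,f^jz)$ for $0\le j\le m-m_0$ and add. We obtain
\[
\bar\rho_m(y,z)\le\frac\kappa2+\frac{Cm_0\,\Delta_m(y,z)^2}{m}+\frac{m_0\operatorname{diam}M}{m}.
\]
It suffices to take $Cm_0\theta^2\le\kappa/4$.
\end{proof}

\begin{lemma}\label{lem:cover}
For every $\eta>0$ there are $\kappa_\eta>0$ and $C$ such that, for all $m\ge1$ and $0<s\le1$, each $\bar\rho_m$-ball of radius $\kappa_\eta$ is covered by at most $Ce^{\eta m}s^{-n}$ compact sets of diameter at most $s$ for both $\rho_m$ and $\Delta_m$.
\end{lemma}

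\begin{proof}
Take $\kappa_0$ from (Y) with $\eta/3$ in place of $\eta$. Fix a finite cover of $M$ by sets of diameter at most $\kappa_0$. If $\bar\rho_m(y,z)\le\kappa_\eta$, then $\rho(f^jy,f^jz)>\kappa_0/2$ for at most $2m\kappa_\eta/\kappa_0$ indices $j<m$. Label $z$ by the set of these indices and, for each of them, by a member of the cover containing $f^jz$. If $\kappa_\eta$ is small enough, there are at most $e^{\eta m/3}$ labels.

Two points with the same label are within $\kappa_0$ for $\rho_m$. Apply (Y) to each label, and divide each copy of $[0,1]^n$ into cubes of diameter at most $s/(\Lambda\sqrt m)$. The images of these cubes have the required diameters. There are at most $Ce^{2\eta m/3}m^{n/2}s^{-n}$ of them.
\end{proof}

An \emph{$\eta$-ball} is a $\bar\rho_m$-ball in $M$ of radius $\kappa_\eta$. A set is \emph{$s$-separated} if its mutual distances exceed $s$.

\begin{lemma}\label{lem:bars}
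Fix $\eta>0$. For all large $m$, all finite $Y\subset\Phi_m(K)$ and all $0<s\le1$, the following hold.
\begin{enumerate}
\item[(a)] If every $s$-separated subset of $Y$ has at most $k$ points, then at most $Cke^{\eta m}s^{-n}$ bars of $Y$ satisfy $b\le R$ and $d-b>4s$.
\item[(b)] At most $C|Y|e^{\eta m}s^{-n}$ bars of $Y$ satisfy $s<b\le R$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Lemmas~\ref{lem:takens} and~\ref{lem:cover}, for large $m$, an $s$-separated subset of $Y$ lying within distance $R+2$ of a point of $Y$ has at most $Ce^{\eta m}s^{-n}$ elements.

(a) Let $Z\subset Y$ be a maximal $s$-separated set. Then $d_H(Y,Z)\le s$. By \eqref{eq:stability}, the bars in question are matched with distinct bars of $Z$ born no later than $R+2$. Each edge creates at most one bar, and $\VR(Z,R+2)$ has at most $Cke^{\eta m}s^{-n}$ edges.

(b) We use the reduction to the relative neighborhood graph, as in \cite{KMRT}. Order the edges by length, breaking ties arbitrarily. Call an edge $uv$ \emph{reducible} if, for some $w$, both $uw$ and $wv$ precede it. At the scale where it appears, such an edge is homologous to a sum of earlier edges. Hence the number of bars born at a given scale is at most the number of irreducible edges of that length.

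Suppose that $uv$ and $uv'$ have lengths in $(s,R]$, that $uv'$ precedes $uv$, and that $\|v-v'\|\le s$. Then $uv$ is reducible. So the other endpoints of the irreducible edges at $u$ with lengths in $(s,R]$ are $s$-separated, and there are at most $Ce^{\eta m}s^{-n}$ of them. Sum over $u$.
\end{proof}

\subsection{The probability of a recurrence}\label{sec:recurrence}

In this subsection and the next, $\nu$ is an ergodic $f$-invariant probability measure on $K$ with entropy $h=h_\nu(f)>0$, and $0<\eta<h/50$. The estimates follow the information-theoretic approach to return times of \cite{OW}.

Choose a finite Borel partition $\mathcal Q$ of $M$ with $\nu$-null boundary, with diameter at most $\kappa_\eta/(2\Lambda)$, and with $h_\nu(f,\mathcal Q)>h-\eta$. Such partitions exist because $h_\nu(f,\mathcal Q)\to h$ as the diameter tends to zero \cite[Chapter~8]{Walters}. Let $\xi_j(y)$ be the atom containing $f^jy$. The \emph{word at $j$} is $(\xi_j,\dots,\xi_{j+m-1})$.

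Let $I_+(y)$ be minus the logarithm of the conditional probability of the symbol $\xi_0(y)$ given $\xi_1,\xi_2,\dots$. Define $I_-$ in the same way, conditioning on $\xi_{-1},\xi_{-2},\dots$. Both functions have integral $h_\nu(f,\mathcal Q)$. By the chain rule, the word of $y$ at $0$ has conditional probability
\begin{equation}\label{eq:chain}
\exp\Big(-\sum_{j=0}^{m-1}I_+(f^jy)\Big)\quad\text{given }(\xi_j)_{j\ge m}.
\end{equation}
The same formula with $I_-$ holds given $(\xi_j)_{j<0}$.

Put $\alpha=\eta/\log|\mathcal Q|$. Choose $s_0\in(0,1]$ so that the closed $s_0$-neighborhood $U$ of the boundary of $\mathcal Q$ has $\nu(U)<\alpha$. Call $y$ \emph{regular} if
\[
\sum_{j=0}^{m-1}I_\pm(f^jy)\ge(h-2\eta)m\ \text{ for both signs},\qquad
\#\{0\le j<m:f^jy\in U\}\le\alpha m .
\]
Each of these sums is a difference of two Birkhoff sums, so the pointwise ergodic theorem gives
\begin{equation}\label{eq:regular}
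\nu\{y:\ f^jy\text{ is regular for all }0\le j\le20m\}\longrightarrow1 .
\end{equation}
Write $\pi_m=e^{-(h-4\eta)m}$.

\begin{lemma}\label{lem:cost}
Let $j_1,\dots,j_k$ be integers with $j_{i+1}\ge j_i+m$. For each $i$, let $\mathcal F_i(y)$ be a family of at most $k_i$ $\eta$-balls, determined by finitely many symbols $\xi_j(y)$ with $j\ge j_i+m$. Then
\[
\nu\Big\{y:\ \text{for each }i,\ f^{j_i}y\text{ is regular and lies in }\bigcup\mathcal F_i(y)\Big\}\le\prod_{i=1}^k\big(Ck_i\pi_m\big).
\]
For $k=1$, the bound also holds if $\mathcal F_1$ is determined by finitely many symbols with $j<j_1$.
\end{lemma}

\begin{proof}
For an $\eta$-ball $B$, let $W(B)$ be the set of words at $0$ of its regular points. Cover $B$ as in Lemma~\ref{lem:cover}, with $s=s_0$. If a set of this cover contains a regular point $y$, then all its points have the same symbol as $y$ at every $j<m$ with $f^jy\notin U$. It therefore carries at most $|\mathcal Q|^{\alpha m}=e^{\eta m}$ words. Thus $|W(B)|\le Ce^{2\eta m}$.

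Let $E_i$ be the event that the word at $j_i$ belongs to $W(B)$ for some $B\in\mathcal F_i$, and has conditional probability at most $e^{-(h-2\eta)m}$ given $(\xi_j)_{j\ge j_i+m}$. By \eqref{eq:chain}, the event in the statement is contained in $\bigcap_iE_i$, up to a null set. The conditional probability of $E_i$ given $(\xi_j)_{j\ge j_i+m}$ is at most $Ck_i\pi_m$. These same symbols determine $E_{i+1},\dots,E_k$. Conditioning successively for $i=1,\dots,k$ proves the bound. For the last assertion, use $I_-$.
\end{proof}

Take $\theta$ from Lemma~\ref{lem:takens} with $\kappa=\kappa_\eta/(2\Lambda)$. Two states $z,z'\in K$ \emph{match} if $\Delta_m(z,z')\le\theta\sqrt m$. When the trajectories are understood, we also say that the corresponding times match.

For every word that occurs, fix a point $z^*$ having this word at $0$. The \emph{balls of the word} are the $\eta$-balls centered at $\varphi^uz^*$, with $u\in\frac1m\mathbb Z$ and $|u|<1$. There are fewer than $2m$ of them.

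\begin{lemma}\label{lem:match}
Let $m$ be large, let $y,z\in K$, and let $t,t'\ge0$ be times with integer parts $j,j'$. If $\varphi^ty$ and $\varphi^{t'}z$ match, then $f^jy$ lies in a ball of the word of $z$ at $j'$.
\end{lemma}

\begin{proof}
Put $u=(t'-j')-(t-j)$. Lemma~\ref{lem:takens} gives $\bar\rho_m(\varphi^ty,\varphi^{t'}z)\le\kappa_\eta/(2\Lambda)$. Applying $\varphi^{j-t}$, we get $\bar\rho_m(f^jy,\varphi^uf^{j'}z)\le\kappa_\eta/2$. Since $f^{j'}z$ and $z^*$ have the same word at $0$, we also have $\bar\rho_m(\varphi^uf^{j'}z,\varphi^uz^*)\le\kappa_\eta/2$.
\end{proof}

If $|t-t'|>2m$, then $|j-j'|\ge m$. In that case the word at $j'$ lies entirely in the future or entirely in the past of the word at $j$, as Lemma~\ref{lem:cost} requires.

\begin{lemma}\label{lem:cells}
Fix $r'>0$. For each $m$ there are at most $Ce^{(h+2\eta)m}$ disjoint Borel sets, called \emph{cells}, whose total $\nu$-measure tends to $1$, such that each cell lies in an $\eta$-ball and has $\Delta_m$-diameter at most $r'$.
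\end{lemma}

\begin{proof}
By the Shannon--McMillan--Breiman theorem, at most $e^{(h+\eta)m}$ atoms of $\bigvee_{j=0}^{m-1}f^{-j}\mathcal Q$ have total measure tending to $1$. Each atom lies in an $\eta$-ball. Subdivide it by Lemma~\ref{lem:cover}, with $s=\min(r',1)$.
\end{proof}

\subsection{Construction of persistent loops}

Consider a cloud $(v_t)$ indexed by a finite set of times. An edge $\{t,t'\}$ is \emph{distant} if $|t-t'|>2m$. A time $c$ is an \emph{$\varepsilon$-cut} if no distant edge of $\VR(\cdot,\varepsilon)$ has an endpoint in $[c-2m,c+2m]$.

\begin{lemma}\label{lem:cut}
Let $c$ be an $\varepsilon$-cut. The cochain $\omega_c$ that equals $1$ on the edges $\{t,t'\}$ with $t\le c<t'\le t+2m$, and $0$ on all other edges, is a cocycle on $\VR(\cdot,\varepsilon)$.
\end{lemma}

\begin{proof}
Suppose that $\omega_c=1$ on an edge of a triangle. Both endpoints of this edge lie in $[c-2m,c+2m]$, so no edge of the triangle is distant. On this triangle, $\omega_c$ is then the coboundary of the function $\mathbf 1_{\{t>c\}}$.
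\end{proof}

The cocycle $\omega_c$ vanishes on distant edges. On the path of consecutive times from $t$ to $t'>t$, it equals $1$ exactly when $t\le c<t'$. Suppose that $k$ cycles at a scale $\varepsilon'\le\varepsilon$ have an invertible pairing matrix with the cocycles of $k$ $\varepsilon$-cuts. Then these cycles remain independent in homology at scale $\varepsilon$, so at least $k$ bars satisfy $b\le\varepsilon'$ and $d>\varepsilon$.

\begin{proposition}[Loops in a typical record]\label{prop:typical}
Let $0<r<R$ and $\delta>0$. With $\nu$-probability tending to $1$, the point $y$ has the following property. There are an integer $N$ with $|\log N-hm|\le\delta m$ and a scale $\varepsilon\in[r,R-e^{-\delta m}]$ such that at least $e^{(h-\delta)m}$ bars of $X_m(y,[0,N))$ satisfy $b\le\varepsilon$ and $d>\varepsilon+e^{-\delta m}$.
\end{proposition}

\begin{proof}
Take $50\eta<\min(h,\delta)$, and put
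\[
\ell=\lceil e^{(h-12\eta)m}\rceil,\qquad q=\lceil e^{15\eta m}\rceil,\qquad v_t=\Phi_m(\varphi^ty).
\]
The \emph{epochs} are the intervals $J_i=[(i-1)\ell,i\ell)$ for $1\le i\le q$. In the first epoch, consider the pairs of blocks
\[
A=[20mk,\,20mk+4m],\qquad B=A+10m,\qquad 0\le k<\lfloor\ell/(20m)\rfloor .
\]
Call a pair \emph{good} if it satisfies three conditions.
\begin{enumerate}
\item[(a)] No time in $A\cup B$ matches a time in $J_1$ that is more than $2m$ away.
\item[(b)] No epoch $J_i$ with $i\ge2$ contains both a match for a time in $A$ and a match for a time in $B$.
\item[(c)] There are $t\in A$ and $t'\in[0,q\ell)$ with $|t-t'|>2m$ and $\|v_t-v_{t'}\|\le r$.
\end{enumerate}

\emph{Step 1: most pairs are good.} By \eqref{eq:regular} and invariance, the states $f^jy$ with $j\in A\cup B$ are all regular outside an event of probability $o(1)$, uniformly in $k$. We discard that event.

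For (a), fix the integer part $j$ of the time in $A\cup B$. By Lemma~\ref{lem:match}, a match places $f^jy$ in a ball of a word at some $j'\in J_1$ with $|j-j'|\ge m$. Apply Lemma~\ref{lem:cost} separately to the words with $j'\ge j+m$ and to those with $j'\le j-m$. Summing over $j$, condition (a) fails with probability at most
\[
Cm^2\ell\pi_m\le Cm^2e^{-8\eta m}.
\]

For (b), fix $i\ge2$ and integer parts $j_1\in A$ and $j_2\in B$. Apply Lemma~\ref{lem:cost} at $j_1$ and $j_2$, taking both families to consist of the balls of the words at the integers of $J_i$. These words begin after $j_2+m$. Summing over $i$, $j_1$ and $j_2$, condition (b) fails with probability at most
\[
Cm^4q(\ell\pi_m)^2\le Cm^4e^{-\eta m}.
\]

For (c), use the cells of Lemma~\ref{lem:cells} with $r'=r$, and put $k_0=\lfloor(q-1)\ell/(3m)\rfloor$. For a cell $V$, let
\[
E=\{z\in V:\ f^{3mi}z\notin V\text{ for }1\le i\le k_0\}.
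\]
The sets $f^{-3mi}E$ with $0\le i\le k_0$ are disjoint, so $\nu(E)\le1/k_0$. If (c) fails, then $f^{20mk}y$ lies in no cell or in one of the sets $E$. This has probability at most
\[
o(1)+Ce^{(h+2\eta)m}/k_0\le o(1)+Cme^{-\eta m}.
\]

The expected proportion of pairs that are not good therefore tends to $0$. By Markov's inequality, at least half of the pairs are good with probability tending to $1$. Fix such a $y$. We take $m$ so large that $R\le\theta\sqrt m$ and $\Lambda/\sqrt m\le r$.

\emph{Step 2: each good pair gives a distant edge and a cut.} For $1\le i\le q$, take the minimum of $\|v_t-v_{t'}\|$ over $t\in A$ and $t'\in[0,i\ell)$ with $|t-t'|>2m$. Let $\alpha_A(i)$ be the point of $[r,R]$ nearest to this minimum. Define $\alpha_B(i)$ in the same way. Both sequences are nonincreasing. By (a) and (c), we have $\alpha_A(1)=R$ and $\alpha_A(q)=r$.

Put $s=(R-r)/(4q)$. For some $i\ge2$ we have $\alpha_A(i-1)-\alpha_A(i)\ge4s$. The epoch $J_i$ then contains a match for $A$. By (b), it contains none for $B$, so $\alpha_B(i)=\alpha_B(i-1)$. It follows that $|\alpha_A(i')-\alpha_B(i')|\ge2s$ for some $i'\in\{i-1,i\}$. Hence there is $\varepsilon\in r+s\mathbb Z$ with
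\[
\min\{\alpha_A(i'),\alpha_B(i')\}\le\varepsilon<\varepsilon+s<\max\{\alpha_A(i'),\alpha_B(i')\}.
\]
In the cloud indexed by $[0,i'\ell)$, one of the two blocks contains an endpoint of a distant edge of length at most $\varepsilon$. By (a), the other endpoint of this edge lies beyond $J_1$. The midpoint of the other block is an $(\varepsilon+s)$-cut.

\emph{Step 3: many independent loops.} There are at most $4q^2$ possible values of $(i',\varepsilon)$. One of them is therefore shared by $2k_1$ good pairs, where
\[
k_1\ge\frac{\ell}{Cmq^2}\ge e^{(h-43\eta)m}
\]
for large $m$. List these pairs in increasing order of time. Take a distant edge $\{t_a,t_a'\}$ from pair number $2a-1$ and a cut $c_a$ from pair number $2a$. Then
\[
t_1<c_1<t_2<c_2<\dots<t_{k_1}<c_{k_1}<\ell\le\min_at_a'.
\]
Let $\Gamma_a$ be the path of consecutive times from $t_a$ to $t_a'$, closed by the edge $\{t_a,t_a'\}$. It is a cycle at scale $\varepsilon$, and $\omega_{c_{a'}}(\Gamma_a)=1$ exactly when $a'\ge a$. The pairing matrix is triangular with unit diagonal. So at least $k_1$ bars satisfy $b\le\varepsilon$ and $d>\varepsilon+s$. For large $m$ we have $s\ge e^{-\delta m}$, and $N=i'\ell\in[\ell,q\ell]$ satisfies $|\log N-hm|\le\delta m$.
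\end{proof}

To obtain long bars, we use many short pieces of trajectory that begin together, separate, and end together.

\begin{proposition}[Separated pieces with common ends]\label{prop:long}
For all $R,\delta>0$ there is $\theta>0$ with the following property. For all large $m$ there are points $z_0,\dots,z_k\in\operatorname{supp}\nu$, with $k\ge e^{(h-\delta)m}$, such that the vectors $v^a_t=\Phi_m(\varphi^tz_a)$, for times $t\in[0,10m]$, satisfy:
\begin{enumerate}
\item[(a)] $\|v^a_0-v^{a'}_0\|\le R/2$ and $\|v^a_{10m}-v^{a'}_{10m}\|\le R/2$ for all $a,a'$;
\item[(b)] if $t\in[3m,7m]$, then $\|v^a_t-v^{a'}_{t'}\|>\theta\sqrt m$, unless $a=a'$ and $|t-t'|\le2m$.
\end{enumerate}
\end{proposition}

\begin{proof}
Take $50\eta<\min(h,\delta)$, the constant $\theta$ of Section~\ref{sec:recurrence}, and cells with $r'=R/2$. Let $G$ be the set of $y\in\operatorname{supp}\nu$ with three properties: the states $f^jy$ are regular for $0\le j\le10m$; both $y$ and $f^{10m}y$ lie in cells; and no time in $[3m,7m]$ matches a time in $[0,10m]$ that is more than $2m$ away. Arguing as for condition (a) in the previous proof, the first property holds and the third fails with probability at most $Cm^3\pi_m$. Thus $\nu(G)\to1$, and there are cells $V,V'$ such that
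\[
F=G\cap V\cap f^{-10m}V'\quad\text{satisfies}\quad\nu(F)\ge C^{-1}e^{-2(h+2\eta)m}.
\]

Say that $z$ \emph{spoils} $y$ if $\varphi^ty$ matches $\varphi^{t'}z$ for some times $t\in[3m,7m]$ and $t'\in[0,10m]$. Fix $z\in F$. If $z$ spoils $y\in F$, then $y$ and $f^{10m}y$ lie in two fixed $\eta$-balls. Moreover, by Lemma~\ref{lem:match}, some $f^jy$ with $3m\le j\le7m$ lies in one of $Cm^2$ balls that depend only on $z$. Lemma~\ref{lem:cost}, applied at $0$, $j$ and $10m$, gives
\[
\frac{\nu\{y\in F:\ z\text{ spoils }y\}}{\nu(F)}\le\frac{Cm^3\pi_m^3}{\nu(F)}\le Cm^3e^{-(h-16\eta)m}.
\]
Draw $\lceil e^{(h-17\eta)m}\rceil$ independent points from $\nu$ conditioned on $F$. Each is spoiled by another with probability at most $Cm^3e^{-\eta m}$. So for large $m$ there is an outcome in which at least half of the points are spoiled by no other. These points satisfy (a) and (b).
\end{proof}

\subsection{Proof of the entropy formula}

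\begin{proof}[Proof of Theorem~\ref{thm:top}]
Write $H=\htop(K)$.

\emph{Upper bound.} Fix $\eta>0$. For large $m$, the set $K$ is covered by $e^{(H+\eta)m}$ $\eta$-balls. By Lemma~\ref{lem:cover}, an $s$-separated subset of $\Phi_m(K)$ has at most $Ce^{(H+2\eta)m}s^{-n}$ points. By Lemma~\ref{lem:bars}(a), every finite $Y\subset\Phi_m(K)$ has at most $Ce^{(H+3\eta)m}s^{-2n}$ bars with $b\le R$ and $d-b>4s$. Every bar has length at most $C\sqrt m$. Grouping the bars dyadically by length gives
\[
\mathcal P(Y)\le Ce^{(H+3\eta)m}\Big(m^{p/2}+\sum_{i\ge0}2^{-i(p-2n)}\Big).
\]
The series converges because $p>2n$. This proves the upper bound in (i) for arbitrary bounded sets of times. It also proves (i) when $H=0$, so assume that $H>0$.

\emph{Choice of a measure.} Let $K_0$ be the closure of $\{f^jy_*:j\ge0\}$. The map $(z,u)\mapsto\varphi^uz$ presents $f|_K$ as a factor of $f\times\mathrm{id}$ on $K_0\times[0,1]$. Hence $f|_{K_0}$ has topological entropy $H$. By the variational principle, $K_0$ carries ergodic $f$-invariant measures $\nu$ whose entropy $h>0$ is arbitrarily close to $H$. By Poincar\'e recurrence, every point of $\operatorname{supp}\nu$ is a limit of points $f^{j}y_*$ with $j\to\infty$.

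\emph{Lower bound in \textnormal{(i)}.} Apply Proposition~\ref{prop:typical} with the scales $R/4$ and $R/2$. For every large $m$, it gives $y\in\operatorname{supp}\nu$ and $N$ such that $X_m(y,[0,N))$ has at least $e^{(h-\delta)m}$ bars with $b\le R/2$ and $d-b>e^{-\delta m}$. Choose $j$ with $f^jy_*$ sufficiently close to $y$, and let $I=[j,j+N)$. By \eqref{eq:stability}, the cloud $X_m(y_*,I)$ has at least as many bars with $b\le R$ and $d-b>e^{-\delta m}/2$. Thus
\[
\mathcal P\big(X_m(y_*,I)\big)\ge2^{-p}e^{(h-(p+1)\delta)m}.
\]
Letting $\delta\to0$ and $h\to H$ proves (i).

\emph{Proof of \textnormal{(ii)}.} Choose $\nu$ with $h>H-\delta/2$, and apply Proposition~\ref{prop:long} with $\delta/2$. Choose integers $j_0,\dots,j_k\ge0$, more than $20m$ apart, with $f^{j_a}y_*$ close to $z_a$. If the approximation is close enough, the points $f^{j_a}y_*$ satisfy the finitely many strict inequalities in (b), and they satisfy (a) with $R$ in place of $R/2$. Put $S=\bigcup_a[j_a,j_a+10m]$. Each time $c_a=j_a+5m$ is a $\theta\sqrt m$-cut of $X_m(y_*,S)$.

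For $1\le a\le k$, let $\Gamma_a$ consist of the paths of consecutive times along the intervals with indices $a$ and $0$, the edge joining their initial times, and the edge joining their final times. It is a cycle at scale $R$, and the two joining edges are distant. For $a,a'\ge1$ we have $\omega_{c_{a'}}(\Gamma_a)=1$ exactly when $a=a'$. So at least $k\ge e^{(H-\delta)m}$ bars satisfy $b\le R$ and $d>\theta\sqrt m$.
\end{proof}

\begin{corollary}[Topological criterion for chaos]\label{cor:chaos}
Under the hypotheses of Theorem~\ref{thm:top}, the quantity $\sup_I\mathcal P(X_m(y_*,I))$ grows exponentially in $m$ if and only if $\htop(K)>0$. In that case $K$ carries an ergodic measure with a positive Lyapunov exponent. The growth rate in \eqref{eq:formula} does not depend on $g$, $\tau$, $R$ or $p$, as long as \textnormal{(H2)} holds and $p>2n$.
\end{corollary}

\begin{proof}
Combine \eqref{eq:formula} with the variational principle and Ruelle's inequality.
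\end{proof}

\begin{remark}[Bounded observational noise]
Suppose that each observation is changed by at most $\theta/8$. Each delay vector then moves by at most $\theta\sqrt m/8$. By \eqref{eq:stability}, the bars of Theorem~\ref{thm:top}(ii) keep length at least $\theta\sqrt m/2-R$. They therefore survive noise whose amplitude does not depend on $m$.
\end{remark}

\subsection{Topological estimator of the metric entropy}

Formula \eqref{eq:formula} searches the whole signal for its most complex stretch. We now follow one record from its start, and ask for how long it keeps producing loops at a rate nearly proportional to its length.

\begin{definition}[Saturation time]
For $y\in K$ and $\delta>0$, let $N_m^*(y;\delta)$ be the supremum of $1$ and of the integers $N\ge1$ such that
\[
\mathcal B\big(X_m(y,[0,N\tau))\big)\ge e^{-\delta m\tau}N .
\]
The associated estimator is
\[
\widehat h_m(y;\delta)=\frac{1}{m\tau}\log N_m^*(y;\delta).
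\]
\end{definition}

Let $\mu$ be an ergodic flow-invariant probability measure on $K$. Katok's formula \cite{Katok} says that about $e^{h_\mu m\tau}$ balls for $\rho_m$ cover most of the mass. The next hypothesis asks that the remaining mass be exponentially small.

\medskip
\noindent\textbf{(H3) (Exponential concentration).} For all $\gamma,\kappa>0$ there is $c>0$ such that, for all large $m$, a set of $\mu$-measure at least $1-e^{-cm}$ is covered by at most $e^{(h_\mu+\gamma)m\tau}$ $\rho_m$-balls of radius $\kappa$.

\begin{remark}[Measures satisfying (H3)]\label{rem:H3}
Hypothesis (H3) is automatic if $h_\mu=\htop(K)$. It also holds for the equilibrium state of a H\"older potential $\psi$ on a hyperbolic basic set, and in particular for the SRB measure of a hyperbolic attractor \cite{BR}. Indeed, let $P=h_\mu+\int\psi\,d\mu$ be the pressure. By the Gibbs property \cite{FH}, the $\rho_m$-ball of radius $\kappa/2$ about a point $y$ of the basic set has measure at least
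\[
C^{-1}\exp\Big(\int_0^{m\tau}\psi(\varphi^ty)\,dt-Pm\tau\Big).
\]
Large deviations of the time average of $\psi$ have exponentially small probability \cite{Kifer}. Outside a set of exponentially small measure, these balls therefore have measure at least $e^{-(h_\mu+\gamma)m\tau}$. A maximal $\kappa$-separated subset of the remaining points gives the cover.
\end{remark}

\begin{theorem}[Saturation and metric entropy]\label{thm:metric}
Assume \textnormal{(H1)} and \textnormal{(H2)}, and let $\mu$ be an ergodic flow-invariant probability measure on $K$. For every $\gamma>0$ there is $\delta_0>0$ such that, for each $\delta\in(0,\delta_0)$,
\[
\mu\big\{y:\ h_\mu-\gamma\le\widehat h_m(y;\delta)\le\htop(K)+\gamma\big\}\longrightarrow1\qquad(m\to\infty).
\]
If \textnormal{(H3)} also holds, then $\delta_0$ can be chosen so that
\[
\mu\big\{y:\ |\widehat h_m(y;\delta)-h_\mu|\le\gamma\big\}\longrightarrow1 .
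\]
\end{theorem}

\begin{proof}
\emph{Lower bound.} We may assume that $h_\mu>0$. The flow commutes with $f$, so it maps each ergodic component of $\mu$ for $f$ to an isomorphic one. The entropy of the component through $y$ is thus a flow-invariant function of $y$, and so equals $h_\mu$ almost everywhere.

Apply Proposition~\ref{prop:typical} to each component, with $\delta'=\min(\gamma,\delta/3)$ in place of $\delta$, and integrate by dominated convergence. With $\mu$-probability tending to $1$, there is $N$ with $|\log N-h_\mu m|\le\delta'm$ and
\[
\mathcal B\big(X_m(y,[0,N))\big)\ge e^{(h_\mu-2\delta')m}\ge e^{-3\delta'm}N\ge e^{-\delta m}N .
\]
Hence $\widehat h_m\ge h_\mu-\gamma$. This holds for every $\delta>0$.

\emph{Upper bound.} Put $H=h_\mu$ if (H3) holds, and $H=\htop(K)$ otherwise. Let $\eta=\gamma/4$. In both cases there is $c\in(0,\eta]$ with the following property. For large $m$, there is a Borel set $E_m$ with $\mu(E_m)\le e^{-2cm}$ such that $K\setminus E_m$ is covered by $e^{(H+\eta)m}$ $\rho_m$-balls of radius $\kappa_\eta/\Lambda$. By the maximal ergodic inequality, all $y$ outside a set of measure at most $e^{-cm}$ satisfy
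\[
\#\{0\le j<N:\ f^jy\in E_m\}\le e^{-cm}N\qquad\text{for every }N\ge1 .
\]

Fix such a $y$, let $N\ge e^{(H+\gamma)m}$, and put $Y=X_m(y,[0,N))$. Then $|Y|\le mN$. The sampled states $\varphi^ty$ with $f^{\lfloor t\rfloor}y\notin E_m$ lie in $me^{(H+\eta)m}$ $\eta$-balls. By Lemma~\ref{lem:cover}, for $0<s\le1$ an $s$-separated subset of $Y$ has at most
\[
Cme^{(H+2\eta)m}s^{-n}+mNe^{-cm}\le CmNe^{-cm}s^{-n}
\]
points. Put $\sigma=c/(2n+2)$ and $s=e^{-\sigma m}$. We apply Lemma~\ref{lem:bars} with $\sigma/2$ in place of $\eta$.

By part (a), the bars longer than $4s$ contribute to $\mathcal B(Y)$ at most
\[
R\cdot CmNe^{-cm}s^{-2n}e^{\sigma m/2}\le CmNe^{-3\sigma m/2}.
\]
For large $m$, any other bar that meets $[r,R]$ is born in $(r/2,R]$. By part (b), with resolution $\min(r/2,1)$, there are at most $CmNe^{\sigma m/2}$ such bars. Each contributes at most $4s$. Altogether,
\[
\mathcal B(Y)\le CmNe^{-\sigma m/2},
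\]
uniformly in $N\ge e^{(H+\gamma)m}$. If $\delta<\delta_0:=\sigma/2$ and $m$ is large, this is less than $e^{-\delta m}N$. Hence $\widehat h_m\le H+\gamma$.
\end{proof}

\begin{corollary}[Lyapunov exponents from persistence]\label{cor:pesin}
Assume \textnormal{(H1)} and \textnormal{(H2)}. Let $\mu$ be an ergodic SRB measure on $K$, and put $\chi=\sum_i\max(\lambda_i,0)$. For every $\gamma>0$ and all sufficiently small $\delta>0$, we have $\widehat h_m\ge\chi-\gamma$ with $\mu$-probability tending to $1$. If \textnormal{(H3)} holds, as it does on a hyperbolic attractor, then $|\widehat h_m-\chi|\le\gamma$ with $\mu$-probability tending to $1$. If $n=3$ and $\chi>0$, then $\chi$ is the largest Lyapunov exponent.
\end{corollary}

\begin{proof}
We have $h_\mu=\chi$, so Theorem~\ref{thm:metric} and Remark~\ref{rem:H3} apply. If $n=3$ and $\chi>0$, the flow direction has exponent zero, and Ruelle's inequality for the reversed flow gives a negative exponent. Hence $\chi=\lambda_1$.
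\end{proof}

\section{Examples}

In each case we assume that the observable satisfies (H2).

\subsection*{Case A: Hopf bifurcation}

On both sides of a supercritical Hopf bifurcation, nearby trajectories converge to an equilibrium or to a periodic orbit. Their closures have zero entropy, so the limit in \eqref{eq:formula} is $0$. The maximum persistence used in \cite{BEA} detects the birth of the cycle. In any regime it is at most $2\sqrt m\max|g|$, so the exponential growth in Theorem~\ref{thm:top} can only come from the number of bars.

\subsection*{Case B: Lorenz system}

For positive parameters, the forward trajectories of the Lorenz equations are bounded. Theorem~\ref{thm:top} applies to each of them, whether or not its closure contains an equilibrium. At the classical parameters the attractor carries an SRB measure \cite{Tucker}, and Corollary~\ref{cor:pesin} bounds the saturation rate below by $\lambda_1$. We have not verified (H3) for this measure.

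\subsection*{Case C: Hyperbolic attractors}

Here (H3) holds for the SRB measure, and the two theorems separate the two entropies. The most complex stretches of a dense trajectory have total persistence growing at the rate $\htop$. A typical record saturates at the rate $\chi$. These rates differ exactly when the SRB measure is not a measure of maximal entropy.

\section{Conclusions and Future Directions}

\subsection*{Summary of findings}

For a $C^\infty$ flow observed under (H2), the total persistence $\mathcal P$ of delay reconstructions, maximized over time intervals, grows at exactly the rate of the topological entropy. For a typical record, the saturation rate of the integrated Betti curve lies between the metric and the topological entropy. Under (H3) it is the metric entropy, which for SRB measures is the sum of the positive Lyapunov exponents.

\subsection*{Impact and relevance}

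The value of a persistence functional depends on the observable and on the reconstruction parameters. Corollary~\ref{cor:chaos} extracts from these values a number that depends only on the dynamics. Corollary~\ref{cor:pesin} gives an exact asymptotic relation between the Betti curve and the Lyapunov exponents, the quantities compared experimentally in \cite{GMK}. Theorem~\ref{thm:metric} also indicates how much data a reconstruction needs: in dimension $m$, the Betti curve does not saturate before a time of about $e^{h_\mu m\tau}$.

\subsection*{Scope and limitations}

The results are asymptotic in $m$ and involve exponentially long records. We prove no rate of convergence and report no numerical experiments. In particular, the theorems do not predict the correlation coefficients measured at a fixed small dimension.

For a single interval, the bars that we construct are only guaranteed to be longer than $e^{-\delta m}$, for arbitrarily small $\delta>0$. Our bars of length comparable to the diameter use unions of intervals. The upper bounds use $C^\infty$ smoothness and the restriction to bars born below a fixed scale. The identification of the saturation rate with the metric entropy uses (H3).

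\subsection*{Future directions}

It remains to decide whether a single interval always yields the full entropy through bars of a fixed length, and whether the restriction on birth scales can be removed. Verifying (H3) for the Lorenz attractor would give the exact formula in that case. Finally, estimates at finite $m$ would be needed to use the saturation time for locating the onset of chaos in a parameter sweep.

\end{document}
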